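# Time-Uniform $1/n$ Generalization Bounds for Langevin Dynamics with Momentum in Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy gradient methods are known to generalize at rate $1/n$ on non-convex objectives. The known bounds of this order either grow with the training time or contain a worst-case mixing time, which is exponential in the inverse temperature $\beta$. We remove both defects for Langevin dynamics with momentum, the continuous-time form of the noisy heavy-ball method. For a $C$-bounded, $L$-Lipschitz objective with $\ell_2$ regularization and friction $\gamma$, the expected generalization error is
$$O\left(\frac{\sqrt{1+\beta C}}{n}\Big(\beta C+\frac{\sqrt\beta L}{\gamma}\Big)\right)$$
at every time and in every dimension. The process is neither reversible nor elliptic, and the proof uses no mixing estimate. We let the weight of one training example become complex. We then control the resulting semigroup by a new $L^q$ resolvent inequality, derived from the symmetry under velocity reversal. We also show that momentum has a real cost. For fixed $\beta$ and $C$ with $\beta C$ above an absolute constant, the worst-case error is $\Theta(\min\{n^{-1/2},(1+L/\gamma)/n\})$.

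## 1 Introduction

In supervised learning one seeks a parameter $w\in\mathbb R^d$ for which $\mathbb E_{z\sim\mathcal D}F(w,z)$ is small. The objective $F$ is usually non-convex, and $\mathcal D$ is seen only through an i.i.d. sample $S=(z_1,\dots,z_n)$. The generalization error is the amount by which the population loss of the output exceeds its training loss. For large models it is natural to bound it through the stability of the algorithm (Bousquet and Elisseeff, 2002; Hardt et al., 2016).

Li, Luo and Qiao (2020) proved two kinds of stability bounds. For noisy gradient methods, including the heavy-ball and Nesterov methods, their worst-case bound is of order $\sqrt T/n$ at time $T$. For continuous Langevin dynamics (CLD) with $\ell_2$ regularization, they obtained a bound proportional to $e^{4\beta C}/n$ that is uniform in time. The first bound eventually becomes vacuous. The second excludes momentum and is vacuous unless $\beta C=O(\log n)$. Among their open directions is a better understanding of the long period before equilibrium.

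We ask whether a single bound can have rate $1/n$, hold at all times, be polynomial in $\beta$, and allow momentum. The process we study is *momentum Langevin dynamics*, also called kinetic or underdamped Langevin dynamics:
$$
dW_t=V_t\,dt,\qquad dV_t=-\nabla F(W_t,S)\,dt-\gamma V_t\,dt+\sqrt{2\gamma/\beta}\,dB_t. \tag{MLD}
$$
The velocity remembers past gradients for a time $1/\gamma$, so small friction means strong momentum. CLD is the limit $\gamma\to\infty$ on the time scale $\gamma t$.

### 1.1 Related Work

Bounds that add up a divergence along the trajectory were developed by Mou et al. (2018), Pensia et al. (2018) and Li et al. (2020). For (MLD) this argument gives $O(Ln^{-1}\sqrt{\beta T/\gamma})$. Time-independent bounds were obtained from convergence to equilibrium by Raginsky et al. (2017), Li et al. (2020), Farghly and Rebeschini (2021) and Futami and Fujisawa (2023), and for momentum by Gao et al. (2022). Convergence rates for (MLD) are well understood (Villani, 2009; Eberle et al., 2019). On non-convex objectives they are in general exponentially small in $\beta$.

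The closest result is due to Harel et al. (2025). They bound the divergence from initialization for any Markov process with a Gibbs stationary law. Combined with the inequality of Xu and Raginsky (2017), their theorem gives $\sqrt{\beta C/(2n)}$ for (MLD) at all times. It needs no mixing, but its rate is $n^{-1/2}$ and it does not give stability. For convex losses, the effect of momentum on stability has been studied by Attia and Koren (2021) and Lei et al. (2026).

Our proof builds on two ideas from operator theory. Hérau, Hitrik and Sjöstrand (2011) used the Hermitian form given by velocity reversal to show that the small eigenvalues of the Kramers–Fokker–Planck operator are real. Liskevich and Perelmuter (1995) showed that a reversible Markov semigroup is analytic on $L^q$ in a sector of angle about $q^{-1/2}$. Our key lemma reaches the same scale $q^{-1/2}$ without reversibility, using a nonlinear version of the velocity-reversal form. We are not aware of an earlier estimate of this kind.

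### 1.2 Overview of Our Results

**The Analytic-Stability method.** Replacing one training example changes the potential from $U$ to $U+h$. We consider the potentials $U+ah$ for complex $a$. We show that expectations of bounded functions stay bounded on a large disc in $a$, uniformly in time (Theorem 6). Cauchy's estimate then shows that the laws for $a=0$ and $a=1$ are close.

**A time-uniform bound with momentum.** Let $\mathrm{err}_{\rm train}$ and $\mathrm{err}_{\rm test}$ be the expected training and population values of a loss in $[0,1]$. Theorem 11 states that, for an absolute constant $c$ and all $T\ge 0$,
$$
\big|\sqrt{\mathrm{err}_{\rm test}}-\sqrt{\mathrm{err}_{\rm train}}\big|\le\varepsilon_n:=c\,\frac{\sqrt{1+\beta C}}{n}\Big(\beta C+\frac{\sqrt\beta L}{\gamma}\Big). \tag{1}
$$
This bound has the following features.

1. It does not involve the time, the dimension, the strength of the regularizer or any smoothness constant.
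2. Its second term is the trajectory bound $Ln^{-1}\sqrt{\beta T/\gamma}$ evaluated at $T=(1+\beta C)/\gamma$. Training for longer costs only the first term, even when mixing takes exponential time.
3. It improves on the bound of Harel et al. whenever $\beta C\ge 1$ and $\beta C+\sqrt\beta L/\gamma\ll\sqrt n$.
4. It improves when the training error is small, since it implies $\mathrm{err}_{\rm test}\le 2\,\mathrm{err}_{\rm train}+2\varepsilon_n^2$.

**Extensions.** The method covers piecewise constant momentum schedules (Remark 12). It also covers non-quadratic kinetic energies, such as a smoothed form of sign momentum (Theorem 15).

**The cost of momentum.** Theorem 13 gives one-dimensional examples whose generalization error is
$$
\Omega\Big(\min\Big\{\frac1{\sqrt n},\ \frac{(\beta C)^{3/2}+\sqrt\beta L/\gamma}{n}\Big\}\Big).
$$
Together with the upper bounds, this determines the worst-case error in two regimes: for all $\gamma$ when $\beta C$ is a large constant, and for all large $\beta C$ when $\sqrt\beta L/\gamma\le\beta C$. In particular, strong momentum degrades the rate from $1/n$ to $1/\sqrt n$ at a fixed temperature, although it leaves the stationary law unchanged. Outside these regimes our bounds differ by a factor of at most $O(\sqrt{\beta C})$, which we do not close.

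## 2 Preliminaries

**Notations.** Two datasets are *neighboring* if they differ in one example. We write $F(w,S)=\frac1n\sum_iF(w,z_i)$. The loss $\mathcal L(w,z)$ takes values in $[0,1]$ and may differ from the objective. The law of the output on dataset $S$ is $Q_S$. We write $\mu(\phi)=\int\phi\,d\mu$. The letter $c$ denotes a positive absolute constant that may change between occurrences. We do not optimize constants.

**Definition 1 (Expected errors).** For $S\sim\mathcal D^n$, $w\sim Q_S$ and an independent $z\sim\mathcal D$, let
$$\mathrm{err}_{\rm train}=\mathbb E\,\mathcal L(w,S),\qquad \mathrm{err}_{\rm test}=\mathbb E\,\mathcal L(w,z),\qquad \mathrm{err}_{\rm gen}=\mathrm{err}_{\rm test}-\mathrm{err}_{\rm train}.$$

**Algorithmic Stability.** As in Mou et al. (2018), we measure stability by the Hellinger distance, $\mathrm H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Definition 2 (Hellinger stability).** An algorithm is *$\varepsilon$-stable* if $\mathrm H(Q_S,Q_{S'})\le\varepsilon$ for all neighboring $S,S'$.

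**Lemma 3.** *An $\varepsilon$-stable algorithm satisfies $|\sqrt{\mathrm{err}_{\rm test}}-\sqrt{\mathrm{err}_{\rm train}}|\le\varepsilon$, and hence $|\mathrm{err}_{\rm gen}|\le2\varepsilon$.*

*Proof.* Choose $i$ uniformly, and obtain $S'$ by resampling $z_i$. Then $\mathrm{err}_{\rm train}=\mathbb E\int\mathcal L(w,z_i)\,dQ_S$ and $\mathrm{err}_{\rm test}=\mathbb E\int\mathcal L(w,z_i)\,dQ_{S'}$. Apply the triangle inequality in $L^2$ to $\sqrt{\mathcal L\,dQ_S}$ and $\sqrt{\mathcal L\,dQ_{S'}}$. ∎

## 3 Analytic-Stability Method

In this section we normalize the temperature to one and compare two potentials.

**Assumption 4.** $U(x)=\frac\lambda2|x|^2+\Phi(x)$ with $\lambda>0$. The functions $\Phi,h:\mathbb R^d\to\mathbb R$ belong to $C_b^\infty$, the space of bounded smooth functions with bounded derivatives of every order.

For real $a$, consider
$$
dx_t=v_t\,dt,\qquad dv_t=-\nabla(U+ah)(x_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma}\,dB_t. \tag{2}
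$$
Its stationary law is $\pi_a\propto e^{-U-ah-|v|^2/2}$. Its generator is $\mathcal G_a=A+\gamma O-a\nabla h\cdot\nabla_v$, where
$$
A=v\cdot\nabla_x-\nabla U\cdot\nabla_v,\qquad O=\Delta_v-v\cdot\nabla_v.
$$
We measure the perturbation by
$$\|h\|_{(\gamma)}=\|h\|_\infty+\|\nabla h\|_\infty/\gamma.$$

**Definition 5 (Complex perturbation).** For $a=a_1+ia_2\in\mathbb C$, let
$$
P_t^a\phi(x,v)=\mathbb E_{x,v}\Big[\phi(x_t,v_t)\exp\Big(-\frac{a}{\sqrt{2\gamma}}\int_0^t\nabla h(x_s)\cdot dB_s-\frac{a^2}{4\gamma}\int_0^t|\nabla h(x_s)|^2ds\Big)\Big],
$$
where the expectation is over the process (2) with $a=0$.

For bounded $\phi$ this is an entire function of $a$. For real $a$ it is the semigroup of (2), by Girsanov's theorem. Taking absolute values inside the expectation gives
$$
|P_t^a\phi|\le\exp\Big(\frac{a_2^2\|\nabla h\|_\infty^2\,t}{4\gamma}\Big)P_t^{a_1}|\phi|. \tag{3}
$$
Our main technical result says that the growth in (3) stops.

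**Theorem 6 (Analytic-Stability).** *There are absolute constants $\delta,c_1,c_2>0$ with the following property. Let Assumption 4 hold, let $K\ge2$ be an integer, and let $\mu_0$ be a probability measure with $\mu_0\le e^{K^2}\pi_0$. Put $r=\delta/(K\|h\|_{(\gamma)})$. Then, for all $t\ge0$:*

1. *$|\mu_0(P_t^a\phi)|\le c_1$ for all complex $a$ with $|a|\le r$ and all complex-valued $\phi$ with $|\phi|\le1$.*
2. *The laws $\mu_t^a$ of (2) started from $\mu_0$ satisfy $\mathrm H(\mu_t^0,\mu_t^1)\le c_2K\|h\|_{(\gamma)}$.*

**Remark 7.** The potential $U$ enters only through $K$. The theorem does not assert that either process is near equilibrium. It says that the two laws remain close throughout every metastable transition.

Let $R_a(\zeta)=(\zeta-\mathcal G_a)^{-1}$. Below, $\|\cdot\|_q$ is the norm of $L^q(\pi_{a_1})$ or the corresponding operator norm. Write $\tilde\phi(x,v)=\phi(x,-v)$.

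To see why velocity reversal helps, suppose that $\mathcal G_0\phi=\zeta\phi$ with $\zeta$ not real. Pairing this equation with $\tilde\phi$ shows that $\phi$ is orthogonal to $\tilde\phi$. So $\phi$ depends strongly on $v$, and friction damps it at rate at least $\gamma/2$. Thus slowly decaying modes cannot oscillate.

An $L^2$ argument of this kind loses the factor $\|d\mu_0/d\pi_0\|_2$, which can be $e^{K^2/2}$. In $L^q$ with $q=2K^2$ the corresponding loss is a constant. The next lemma, which is the core of the paper, supplies the $L^q$ estimate.

**Lemma 8 (Low frequencies).** *There is an absolute constant $\delta\in(0,1/4]$ such that the following holds. Let $k\ge1$ be an integer and $q=2k^2$. Suppose that $k|a_2|\|h\|_{(\gamma)}\le\delta$, $\sigma>0$ and $k|\omega|\le\gamma$. Then $R_a(\sigma+i\omega)$ exists on $L^q(\pi_{a_1})$, and*
$$
\|\sigma R_a(\sigma+i\omega)\|_q^q\le\frac{4}{1+\delta k|\omega|/\sigma}.
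$$

**Lemma 9 (High frequencies).** *If $|a_2|\|h\|_{(\gamma)}\le1/4$, $\sigma>0$ and $|\omega|\ge\gamma$, then $R_a(\sigma+i\omega)$ exists on $L^2(\pi_{a_1})$ and $\|R_a(\sigma+i\omega)\|_2\le8/\gamma$.*

Both lemmas are proved in Appendix A, where we also check that the resolvents for different $q$ agree.

**Proof of Theorem 6, part 1.** Take $\delta$ from Lemma 8. Put $m=K^2\ge4$ and $\nu_0=4e^4/\delta$. If $\gamma t\le2\nu_0m$, then (3) gives the bound $e^{\delta^2\nu_0/2}$. We may therefore assume that
$$\sigma:=m/t\le\gamma/(2\nu_0).$$
Since $|a_1|\|h\|_\infty\le1/2$, the density $f=d\mu_0/d\pi_{a_1}$ is at most $e^{m+1}\le e^{2m}$.

The Gearhart–Prüss theorem (Prüss, 1984) states that a strongly continuous semigroup on a Hilbert space is $O(e^{\sigma_0s})$ if its resolvent exists and is uniformly bounded on $\{\operatorname{Re}\zeta>\sigma_0\}$. By Lemma 8 with $k=1$ and Lemma 9, it applies to $P_s^a$ for every $\sigma_0>0$. Hence
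$$
R_a(\sigma+i\omega)^m\phi=\int_0^\infty\frac{s^{m-1}}{(m-1)!}e^{-(\sigma+i\omega)s}P_s^a\phi\,ds.
$$
Fourier inversion at $s=t$, together with $m!\le e\sqrt m\,(m/e)^m$, gives
$$
|\mu_0(P_t^a\phi)|\le\frac{e\sqrt m}{2\pi}\int_{\mathbb R}I(\omega)\frac{d\omega}{\sigma},\qquad I(\omega)=\big|\mu_0\big((\sigma R_a(\sigma+i\omega))^m\phi\big)\big|,
$$
provided that the integral is finite. We show that the integral is $O(m^{-1/2})$.

Write $\nu=|\omega|/\sigma$. For every $\psi$ we have $|\mu_0(\psi)|\le e^{2m/q}\|\psi\|_q$. So for every integer $k\le K$ with $k\nu\le\gamma/\sigma$, Lemma 8 gives
$$
I(\omega)\le\Big(\frac{4e^2}{1+\delta k\nu}\Big)^{m/(2k^2)}.
$$
We choose $k$ according to the frequency.

- If $\nu\le\nu_0/K$, take $k=K$. Then $I\le2e$.
- If $\nu_0/K<\nu\le\nu_0$, take $k=\lceil\nu_0/\nu\rceil$. Then $\nu_0\le k\nu\le2\nu_0$, so $I\le e^{-m/k^2}\le e^{-m\nu^2/(4\nu_0^2)}$.
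- If $\nu_0<\nu\le\gamma/\sigma$, take $k=1$. Then $I\le e^{-m}(\nu_0/\nu)^2$.

Each of these ranges contributes $O(m^{-1/2})$.

It remains to treat $|\omega|\ge\gamma$. The resolvent identity reads
$$R_a(\sigma+i\omega)=\big[1+(\gamma-\sigma)R_a(\sigma+i\omega)\big]R_a(\gamma+i\omega),$$
and the bracket has $L^2$ norm at most $9$ by Lemma 9. Applying this to two of the $m$ factors yields
$$
I(\omega)\le81\sigma^2(8\sigma/\gamma)^{m-2}\,\|R_a(\gamma+i\omega)^*f\|_2\,\|R_a(\gamma+i\omega)\phi\|_2.
$$
By (3), $\|P_s^a\|_2\le e^{\gamma s/2}$. Plancherel's theorem gives $\int\|R_a(\gamma+i\omega)\phi\|_2^2\,d\omega\le2\pi\|\phi\|_2^2/\gamma$, and the same holds for the adjoint. Finally $\|f\|_2\le e^m$, $8\sigma/\gamma\le e^{-4}$ and $m-2\ge m/2$. By Cauchy–Schwarz, this range contributes $O(e^{-m})$. ∎

**Proof of Theorem 6, part 2.** If $r<2$, the claim follows from $\mathrm H\le\sqrt2$. Otherwise put $\rho=r/2$. Fix a finite measurable partition $(E_j)$ of $\mathbb R^{2d}$ and let $p_j(a)=\mu_0(P_t^a1_{E_j})$. We discard the sets with $p_j(0)=0$. The remaining $p_j$ are positive on the real line. Applying part 1 to functions that have modulus one and are constant on each $E_j$ gives
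$$\sum_j|p_j(a)|\le c_1\qquad\text{for }|a|\le r.$$

Fix $a\in[0,1]$, and let $m_j$ be the average of $|p_j|$ on the circle of radius $\rho$ around $a$. Then $\sum_jm_j\le c_1$. Cauchy's formula gives $p_j(a)\le m_j$, and $|p_j''|\le16m_j/\rho^2$ on $[a-\rho/2,a+\rho/2]$.

We now use positivity, as in the inequality of Glaeser (1963). For $0<y\le\rho/2$, Taylor's theorem gives
$$0\le p_j(a)-y|p_j'(a)|+8m_jy^2/\rho^2.$$
The choice $y=\frac\rho4\sqrt{p_j(a)/m_j}$ yields $|(\sqrt{p_j})'(a)|\le3\sqrt{m_j}/\rho$. So the curve $a\mapsto(\sqrt{p_j(a)})_j$ has Euclidean speed at most $6\sqrt{c_1}/r$. Integrate over $[0,1]$ and take the supremum over partitions. ∎

## 4 Generalization of MLD with $\ell_2$ Regularization

We return to the learning problem, in the regularized setting of Li et al. (2020, Section 4).

**Assumption 10.** $F(w,S)=F_0(w,S)+\frac\lambda2|w|^2$ with $\lambda>0$. Each $F_0(\cdot,z)$ is continuously differentiable and $L$-Lipschitz, with values in $[0,C]$. The initial values $W_0\sim\mathcal N(0,I/(\lambda\beta))$ and $V_0\sim\mathcal N(0,I/\beta)$ are independent.

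We also consider the discretization with step size $\eta$, in which $\nabla F_0(W_t,S)$ is replaced by $\nabla F_0(W_{\eta\lfloor t/\eta\rfloor},S)$. Each step takes one gradient evaluation and one Gaussian sample.

**Theorem 11.** *Under Assumption 10, for every $\gamma>0$ and $T\ge0$, the output $W_T$ of (MLD) is $\varepsilon_n$-stable, with $\varepsilon_n$ as in (1). In particular (1) holds, and*
$$
|\mathrm{err}_{\rm gen}|\le 2\varepsilon_n=O\left(\frac{\sqrt{1+\beta C}}{n}\Big(\beta C+\frac{\sqrt\beta L}{\gamma}\Big)\right).
$$
*If in addition $\nabla F_0(\cdot,z)$ is $M$-Lipschitz, then $N$ steps of the discretization satisfy*
$$|\mathrm{err}_{\rm gen}|\le2\varepsilon_n+M\sqrt{N\eta^3(d+2\beta C)/\gamma}.$$

*Proof.* The substitution $(x,v)=\sqrt\beta\,(W,V)$ turns (MLD) into (2), with $\Phi(x)=\beta F_0(x/\sqrt\beta,S)\in[0,\beta C]$. The initial law satisfies
$$d\mu_0/d\pi_0=e^{\Phi}\mu_0(e^{-\Phi})\le e^{\beta C}.$$
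A neighboring dataset corresponds to $\Phi+h$, where $\|h\|_\infty\le\beta C/n$ and $\|\nabla h\|_\infty\le2\sqrt\beta L/n$. If $F_0(\cdot,z)\in C_b^\infty$, apply Theorem 6 with $K=\max\{2,\lceil\sqrt{\beta C}\rceil\}$, and then Lemma 3. Appendix B.1 removes the extra smoothness and treats the discretization. ∎

**Remark 12 (Momentum schedules).** Suppose the friction takes the values $\gamma_1,\dots,\gamma_J$ on $J$ phases of arbitrary lengths. Then the output is $\sum_j\varepsilon_n(\gamma_j)$-stable. Indeed, every phase preserves the inequality $\mu\le e^{\beta C}\pi_0$. We can therefore switch from $S$ to $S'$ one phase at a time, starting from the last, and apply Theorem 6 and data processing at each switch.

Our second result shows that neither $1/\gamma$ nor $(\beta C)^{3/2}$ can be removed.

**Theorem 13.** *There are absolute constants $c_0,c>0$ with the following property. Let $\beta,C,L,\gamma>0$, with $\beta C\ge c_0$ and $n\ge c_0$. Then there are a one-dimensional problem satisfying Assumption 10, for some $\lambda$, and a time $T$ such that (MLD) has*
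$$
\mathrm{err}_{\rm gen}\ge c\min\Big\{\frac1{\sqrt n},\ \frac{(\beta C)^{3/2}+\sqrt\beta L/\gamma}{n}\Big\}.
$$

**Proof Sketch.** We use two examples. In the first, the sample changes the frequency of an oscillator. The resulting phase shift accumulates for a time $1/\gamma$, which produces the momentum term. In the second, the sample changes the heights of many small barriers, and hence the speed of a descent that covers $\sqrt{\beta C}$ standard deviations. Appendix B.2 contains the full proof. ∎

## 5 Future Directions

We have shown that the $1/n$ rate survives momentum at all times, with polynomial constants. Three questions remain. First, our lower bound contains $\sqrt\beta L/\gamma$, while the upper bound contains this term multiplied by $\sqrt{\beta C}$. We expect the upper bound to be the correct one. Second, the discretization term in Theorem 11 grows with the number of steps. Metropolis-adjusted momentum methods retain an exact reversal symmetry, so they may admit a discrete version of Lemma 8. Third, one would like to replace $L$ by an average gradient norm along the trajectory, as Li et al. (2020) do in their finite-time bounds.

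## A Proofs in Section 3

### A.1 The Complex Semigroup

**Lemma 14.** *For $2\le q<\infty$, $P_t^a$ is a strongly continuous semigroup on $L^q(\pi_{a_1})$. The space $C_c^\infty$ is a core, on which the generator is $\mathcal G_a$.*

*Proof.* The semigroup law follows from the Markov property, and boundedness follows from (3). The noise in (2) is additive and all derivatives of the drift are bounded. So the derivatives of the flow in its starting point are bounded on finite time intervals. Differentiating under the expectation in Definition 5 shows that $P_t^a$ preserves $C_b^\infty$.

For $\phi\in C_b^\infty$, Itô's formula gives $P_t^a\phi-\phi=\int_0^tP_s^a\mathcal G_a\phi\,ds$. The function $\mathcal G_a\phi$ has linear growth and so lies in $L^q$. This proves strong continuity and places $C_b^\infty$ in the domain. A dense invariant subspace of the domain is a core (Engel and Nagel, 2000, Proposition II.1.7). Finally, smooth cutoffs at radius tending to infinity approximate each $\phi\in C_b^\infty$ in the graph norm, by dominated convergence. ∎

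It now suffices to prove Lemmas 8 and 9 as lower bounds on $\|(\zeta-\mathcal G_a)\phi\|_q$ for $\phi\in C_c^\infty$. Indeed, such bounds extend to the domain. For fixed $\omega$, the point $\sigma+i\omega$ lies in the resolvent set when $\sigma$ is large. The resolvent norm blows up at the boundary of the resolvent set, so the bounds keep the whole half-line $\sigma>0$ inside it. The resolvents on $L^q$ and $L^2$ agree for large $\sigma$, and hence on the half-line by analyticity.

For the rest of the appendix we absorb $a_1h$ into $U$ and rename $a_2h$ as $h$. We write $\pi$ for the stationary law and $\mathcal G=A+\gamma O$, so that
$$\mathcal G_a=\mathcal G-i\nabla h\cdot\nabla_v.$$
All integrals are with respect to $\pi$. We use four standard facts, for compactly supported functions $f,g$.

- **(F1)** $A$ is a first-order differential operator, and $\int Af=0$.
- **(F2)** The map $f\mapsto\tilde f$ preserves integrals, commutes with $O$, and anticommutes with $A$ and $\nabla_v$.
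- **(F3)** $-\int\bar g\,Of=\int\nabla_v\bar g\cdot\nabla_vf$. For $b=b(x)$, $\int(Ab)f=\int\nabla b\cdot\nabla_vf$.
- **(F4)** $\|f-\tilde f\|_2^2\le4\|\nabla_vf\|_2^2$.

Here (F3) is Gaussian integration by parts. Fact (F4) follows from the Gaussian Poincaré inequality in $v$, because $f$ and $\tilde f$ have the same mean over $v$.

### A.2 Proof of Lemma 8

The hypotheses now give $k\|h\|_\infty\le\delta$, $k\|\nabla h\|_\infty\le\delta\gamma$ and $k|\omega|\le\gamma$. Fix a complex-valued $\phi\in C_c^\infty$ and define $\psi$ by
$$\sigma\psi=(\sigma+i\omega)\phi-\mathcal G\phi+i\nabla h\cdot\nabla_v\phi.$$
We must prove that
$$
\|\psi\|_q^q\ge\tfrac14\big(1+\delta k|\omega|/\sigma\big)\|\phi\|_q^q. \tag{4}
$$
For complex numbers write $\langle y,y'\rangle=\operatorname{Re}(\bar yy')$. The constants $c$ in this proof do not depend on $\delta$.

**Step 1: a change of unknown.** Let
$$u=\phi^{k(k+1)/2}\,\bar\phi^{\,k(k-1)/2}\in C_c^\infty,\qquad D=\|\nabla_vu\|_2^2.$$
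This raises the modulus of $\phi$ to the power $k^2$ and multiplies its phase by $k$. In particular $|u|^2=|\phi|^q$. Define the real-linear map $\Lambda y=k^2\operatorname{Re}y+ik\operatorname{Im}y$. On the set $\{\phi\ne0\}$ we have $\log u=\Lambda\log\phi$ locally. There we write
$$\mathbf w=\frac{\nabla_v\phi}{\phi},\qquad\frac{\nabla_vu}{u}=\Lambda\mathbf w=\mathbf p+i\mathbf r,\qquad\xi=\frac\psi\phi-1,$$
with real vectors $\mathbf p,\mathbf r$. With bilinear dot products, the chain rule gives
$$\frac{\mathcal Gu}{u}=\Lambda\frac{\mathcal G\phi}{\phi}+\gamma\big[\Lambda\mathbf w\cdot\Lambda\mathbf w-\Lambda(\mathbf w\cdot\mathbf w)\big].$$
Since $\mathcal G\phi/\phi=i\omega-\sigma\xi+i\nabla h\cdot\mathbf w$, this becomes
$$
\mathcal Gu=u\,\big(\gamma Q+J+ik\omega-\sigma\Lambda\xi\big), \tag{5}
$$
where
$$Q=(1-k^{-2})\big(|\mathbf p|^2+2i\,\mathbf p\cdot\mathbf r\big),\qquad J=\nabla h\cdot\big(-k\mathbf r+i\mathbf p/k\big).$$
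The term $J$ is only linear in $\nabla_vu$, so the dissipation $\gamma D$ cannot absorb it. We construct a multiplier that cancels it to first order.

**Step 2: the multiplier.** On $\mathbb C^2$ define
$$
\Theta(y,y')=\frac{4|y|^2|y'|^2}{(|y|^2+|y'|^2)^2}\operatorname{Im}(y\,\overline{y'}),\qquad\Theta(0,0)=0.
$$
This function is antisymmetric, homogeneous of degree two and smooth away from the origin. It is therefore $C^1$ with a Lipschitz gradient. Identify its gradient in the first variable with a complex number $\nabla_1\Theta$. Direct computation gives $\nabla_1\Theta(0,y')=0$ and $\nabla_1\Theta(y,y)=iy$. Hence $\Gamma=\nabla_1\Theta(u,\tilde u)$ satisfies
$$
|\Gamma-iu|\le c\min\{|u|,|u-\tilde u|\},\qquad\|\nabla_v\Gamma\|_2\le c\sqrt D. \tag{6}
$$

Let $\theta=h\pm2\delta/k$, where the sign is that of $\omega$ (either sign if $\omega=0$). Then $\nabla\theta=\nabla h$, and
$$
|k\sin\theta|\le3\delta,\qquad1-\cos\theta\le3\delta,\qquad\omega k\sin\theta\ge\delta|\omega|/2. \tag{7}
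$$
Our multiplier is
$$\mathcal M=u\cos\theta+k\Gamma\sin\theta.$$

Let $X$ be $A$ or $\nabla h\cdot\nabla_v$. The antisymmetry of $\Theta$ and (F2) give
$$X\Theta(u,\tilde u)=\langle\Gamma,Xu\rangle+\widetilde{\langle\Gamma,Xu\rangle}.$$
The two terms have the same integral against any function of $x$. Apply (F1) to $\frac12|u|^2\cos\theta+\frac k2\Theta(u,\tilde u)\sin\theta$, and use (F3) on the terms in which $A$ falls on $\theta$. The result is
$$
\int\langle\mathcal M,Au\rangle+Z=0,\qquad Z=\int\big\langle-u\sin\theta+k\Gamma\cos\theta,\ \nabla h\cdot\nabla_vu\big\rangle.
$$
Substitute $A=\mathcal G-\gamma O$, and use (F3) and (5):
$$
0=\gamma\int\langle\nabla_v\mathcal M,\nabla_vu\rangle+Z+\int_{\phi\ne0}\big\langle\mathcal M,\ u(\gamma Q+J+ik\omega-\sigma\Lambda\xi)\big\rangle. \tag{8}
$$
The set $\{\phi=0\}$ contributes nothing to the last two terms, because $u$ and $\Gamma$ vanish there.

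**Step 3: estimating the terms.** Write $\mathcal M=\mathcal M_0+\mathcal M_1$ with $\mathcal M_0=(\cos\theta+ik\sin\theta)u$. For every complex $y$,
$$
\langle\mathcal M_0,uy\rangle=|u|^2(\cos\theta\operatorname{Re}y+k\sin\theta\operatorname{Im}y).
$$
By (6) and (7), $|\mathcal M_1|\le c\delta|u-\tilde u|$ and $|\mathcal M-u|\le c\delta|u|$.

*Dissipation.* By (6) and (7), the first term of (8) is at least $(1-c\delta)\gamma D$. Since $\operatorname{Re}Q\ge0$ and $|u|^2|Q|\le2|\nabla_vu|^2$, the term containing $Q$ is at least $-c\delta\gamma D$.

*The perturbation.* We have
$$\langle\mathcal M_0,uJ\rangle=|u|^2\,\nabla h\cdot(\mathbf p\sin\theta-k\mathbf r\cos\theta).$$
If $\Gamma$ is replaced by $iu$, the integrand of $Z$ is exactly the negative of this. Only the remainders survive, and by (F4),
$$
\Big|Z+\int\langle\mathcal M,uJ\rangle\Big|\le ck\|\nabla h\|_\infty\int|u-\tilde u||\nabla_vu|\le c\delta\gamma D.
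$$

*The frequency.* By (7) and Young's inequality,
$$
\langle\mathcal M,ik\omega u\rangle\ge\delta k|\omega|\big(\tfrac12|u|^2-c|u||u-\tilde u|\big)\ge\delta k|\omega|\big(\tfrac14|u|^2-c|u-\tilde u|^2\big).
$$
By (F4) and $k|\omega|\le\gamma$, its integral is at least $\frac\delta4k|\omega|\|u\|_2^2-c\delta\gamma D$.

*The source.* We have $\langle\mathcal M,u\Lambda\xi\rangle\le|u|^2(k^2\operatorname{Re}\xi+c\delta|\Lambda\xi|)$.

Fix $\delta$ so small that the total coefficient of $\gamma D$ is nonnegative and that $c\delta\le1/4$ in the last estimate. Then (8) yields
$$
\frac{\delta k|\omega|}{4\sigma}\|u\|_2^2\le\int_{\phi\ne0}|u|^2\big(k^2\operatorname{Re}\xi+\tfrac14|\Lambda\xi|\big). \tag{9}
$$

**Step 4: a scalar inequality.** Put $s=k^2(|1+\xi|^2-1)$, $y=k|\xi|$ and $Y=|1+\xi|^q$. Then
$$k^2\operatorname{Re}\xi=\tfrac12(s-y^2),\qquad|\Lambda\xi|\le\tfrac12(|s|+y^2)+y.$$
Bernoulli's inequality gives $s\le Y-1$, and $s\mapsto s+|s|/4$ is increasing. Therefore
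$$
k^2\operatorname{Re}\xi+\tfrac14|\Lambda\xi|\le\tfrac12\big(s+\tfrac14|s|\big)-\tfrac38y^2+\tfrac14y\le\tfrac58Y-\tfrac38+\tfrac1{24}\le Y-\tfrac14.
$$
Since $|u|^2Y=|\psi|^q$ on $\{\phi\neq0\}$, inserting this in (9) proves (4). ∎

### A.3 Proof of Lemma 9

Let $\phi\in C_c^\infty$ and $\psi=(\sigma+i\omega-\mathcal G_a)\phi$. Put $N=\|\phi\|_2^2$, $D=\|\nabla_v\phi\|_2^2$ and
$$E=\|\psi\|_2\sqrt N+\tfrac\gamma4\sqrt{ND}.$$
Pairing the equation with $\phi$ and taking real parts gives $\gamma D\le E$.

By (F1)–(F3), the operator $\phi\mapsto\widetilde{\mathcal G\phi}$ is symmetric. So $\int\overline{\tilde\phi}\,\mathcal G\phi$ is real. By (F4),
$$\int\overline{\tilde\phi}\,\phi=N-\tfrac12\|\phi-\tilde\phi\|_2^2\ge N-2D.$$
Pairing the equation with $\tilde\phi$, taking imaginary parts and using $|\omega|\ge\gamma$ gives $\gamma(N-2D)\le E$. Combining the two estimates,
$$\gamma(N+D)\le4E\le4\|\psi\|_2\sqrt N+\tfrac\gamma2(N+D).$$
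Hence $\gamma\sqrt N\le8\|\psi\|_2$. ∎

### A.4 Extension to General Kinetic Energies

Let $\mathcal K:\mathbb R^d\to\mathbb R$ be even and smooth, with bounded derivatives of order two and higher. Consider
$$dx_t=\nabla\mathcal K(v_t)\,dt,\qquad dv_t=-\nabla(U+ah)(x_t)\,dt-\gamma\nabla\mathcal K(v_t)\,dt+\sqrt{2\gamma}\,dB_t.$$
Such dynamics model preconditioned momentum; see Makras and Sabanis (2026). The choice $\mathcal K(v)=\sum_i\sqrt{1+v_i^2}$ gives a smoothed sign update.

**Theorem 15.** *Suppose that the probability measure proportional to $e^{-\mathcal K}$ satisfies a Poincaré inequality with constant $\kappa$. Then Theorem 6 holds for this process, with $\pi_a\propto e^{-U-ah-\mathcal K}$ and with constants depending only on $\kappa$.*

*Proof.* Take $A=\nabla\mathcal K\cdot\nabla_x-\nabla U\cdot\nabla_v$ and $O=\Delta_v-\nabla\mathcal K\cdot\nabla_v$. A Poincaré inequality implies finite moments of all orders, so Lemma 14 holds. Facts (F1)–(F3) are unchanged, and (F4) holds with $4\kappa$ in place of $4$. Lemma 8 follows with some $\delta=\delta(\kappa)\le1/(2+2\kappa)$. For $|a_2|\|h\|_{(\gamma)}\le\delta$, the proof of Lemma 9 gives the bound $(4+4\kappa)/\gamma$. In the proof of Theorem 6 we still have $(4+4\kappa)\sigma/\gamma\le e^{-4}$, so only the constants change. ∎

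For the smoothed sign update the velocity law is a product measure, so $\kappa$ does not depend on $d$.

## B Proofs in Section 4

### B.1 Completion of the Proof of Theorem 11

We work in the variables $(x,v)$. Suppose that two processes have the same initial law and that their forces differ by a bounded adapted term $\Delta_t$. By Girsanov's theorem, the KL divergence of the first path law from the second is
$$\frac1{4\gamma}\int_0^T\mathbb E|\Delta_t|^2dt,\tag{10}$$
where the expectation is under the first law.

**Removing smoothness.** Convolve $F_0(\cdot,z)$ with a Gaussian of small variance. The result lies in $C_b^\infty$ and satisfies Assumption 10 with the same $C$ and $L$. As the variance tends to zero, the gradients converge pointwise and boundedly, so (10) tends to zero. The stability bound therefore passes to the limit.

**Discretization.** Since $\mu_t^0\le e^{\beta C}\pi_0$, Jensen's inequality gives
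$$\mathbb E|v_t|^2\le4\log\mathbb Ee^{|v_t|^2/4}\le4\beta C+2d.$$
The gradient $\nabla\Phi$ is $M$-Lipschitz. Freezing it over a step thus gives $\mathbb E|\Delta_t|^2\le M^2\eta^2(2d+4\beta C)$. By (10) and Pinsker's inequality, the two outputs are within total variation distance $\frac M2\sqrt{N\eta^3(d+2\beta C)/\gamma}$. The training error and the test error each change by at most this amount. ∎

### B.2 Proof of Theorem 13

Put $g=\sqrt\beta L/\gamma$, $\Omega=\sqrt\lambda/\gamma$ and $Y=\sqrt{\lambda\beta}\,W$. Write $\beta F_0=\Psi(Y,z)+\text{constant}$. Let $z$ be uniform on $\{-1,1\}$ and let $\Psi$ be affine in $z$. The dynamics then depend on the sample only through its mean $\bar z$. With time measured in units of $1/\gamma$, they are
$$
dY=\Omega v\,ds,\qquad dv=-\Omega\big(Y+\partial_Y\Psi(Y,\bar z)\big)ds-v\,ds+\sqrt2\,dB, \tag{11}
$$
with standard Gaussian initial values. We may choose $\Omega>0$ freely through $\lambda$. Assumption 10 requires that $\sup\Psi-\inf\Psi\le\beta C$ and $\Omega|\partial_Y\Psi|\le g$.

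Take the loss $\mathcal L=\frac12(1-z\varphi(Y))$, where $|\varphi|\le1$. Let $m(a)$ be the expected value of $\varphi(Y)$ at the final time when $\bar z=a$. Then
$$\mathrm{err}_{\rm gen}=\tfrac12\mathbb E[\bar z\,m(\bar z)].$$
Suppose that $m'(0)\ge c_3\rho$ and $|m''|\le c_4\rho^2$ on $[-1,1]$. We have $\mathbb E\bar z^2=1/n$ and $\mathbb E|\bar z|^3\le2n^{-3/2}$. Taylor's theorem gives
$$
\tfrac12\mathbb E[\bar z\,m(\bar z)]\ge\frac{c_3\rho}{4n}\qquad\text{whenever }\rho\le\frac{c_3\sqrt n}{2c_4}. \tag{12}
$$
We construct one example for each term in the theorem. The first is needed only if $g\ge c_0$, since otherwise $g\le(\beta C)^{3/2}$.

**The momentum term.** Let $R$ be a large absolute constant and let $\Omega\ge10$. Take $\Psi=\Psi_0+z\Psi_1$, where $\Psi_0=-Y$ and $\Psi_1=Y^2/2$ on $[-R,R]$. Extend both smoothly, with derivatives vanishing outside $[-R-1,R+1]$, so that $|\Psi_0'|\le1$ and $|\Psi_1'|\le R+1$.

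For a final time $s\le2$, let $\mathcal N=-\frac\Omega{\sqrt2}\int_0^s\Psi_1'(Y)\,dB$, and let $[\mathcal N]$ be its quadratic variation. Girsanov's theorem gives
$$
m'(a)=\mathbb E_a[\varphi\,\mathcal N],\qquad|m''(a)|=\big|\mathbb E_a[\varphi\,(\mathcal N^2-[\mathcal N])]\big|\le2(R+1)^2\Omega^2. \tag{13}
$$

To estimate $m'(0)$, first take $\Psi_0=-Y$ and $\Psi_1=Y^2/2$ on the whole line. Then (11) is linear, and $Y_s$ is Gaussian with mean
$$
M(a)=\frac1{1+a}\Big[1-e^{-s/2}\Big(\cos\nu s+\frac{\sin\nu s}{2\nu}\Big)\Big],\qquad\nu=\sqrt{\Omega^2(1+a)-\tfrac14},
$$
for $a$ near zero. Its variance at $a=0$ is one. Choose $s\in[1,2]$ with $\sin\nu s=1$ at $a=0$. Then
$$M'(0)=-M(0)+e^{-s/2}\Big(s+\frac1{2\nu^2}\Big)\frac{\Omega^2}{2\nu}\ge0.3\,\Omega-1\ge\frac\Omega5.$$
With $\varphi(Y)=\sin(Y-M(0))$, the linear system has $m'(0)=e^{-1/2}M'(0)\ge0.12\,\Omega$.

Now drive the linear and truncated systems at $a=0$ by the same noise. They agree until $|Y|$ reaches $R$. For the linear system, Itô's formula shows that
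$$\exp\Big(\frac{(Y_t-1)^2+v_t^2}4-\frac t2\Big)$$
is a supermartingale, whose initial mean is a finite absolute constant. So the systems separate before time $2$ with probability at most $ce^{-(R-1)^2/4}$, uniformly in $\Omega$.

The first formula in (13) holds for both systems, and in both $\mathbb E\mathcal N^2\le c(R+1)^2\Omega^2$. By Cauchy–Schwarz, the two values of $m'(0)$ differ by at most $c(R+1)\Omega e^{-(R-1)^2/8}$. Fix $R$ so that this is at most $0.02\,\Omega$. The truncated system then has $m'(0)\ge\Omega/10$.

Take $\Omega=c_5\min\{g,\sqrt n\}$. For a small absolute constant $c_5$, the Lipschitz constraint holds and (12) applies with $\rho=\Omega$. For large $c_0$, the range constraint holds and $\Omega\ge10$. Hence
$$\mathrm{err}_{\rm gen}\ge c\min\{g,\sqrt n\}/n.$$

**The temperature term.** Put $b=\sqrt{\beta C/12}$. Fix a smooth function $\chi$ with $\chi(y)=-y$ on $[-2,2]$, with $|\chi'|\le1$, and with $\chi'=0$ outside $[-3,3]$. Let $\Psi_0(Y)=b^2\chi(Y/b)$ and
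$$\Psi(Y,z)=\Psi_0(Y)+(1+\kappa z)\cos(Y/\ell),\qquad0<\kappa\le\beta C/8.$$
The range of $\Psi$ has length at most $6b^2+2(1+\kappa)\le\beta C$. For each $\ell>0$, the Lipschitz constraint holds once $\Omega$ is small.

We use two classical limit theorems, both for convergence in law at a fixed time.

1. *The Smoluchowski–Kramers limit* (Nelson, 1967, Chapter 10). For a globally Lipschitz force, as $\Omega\to0$, the solution of (11) at time $\tau/\Omega^2$ converges to the solution of $dY=-(Y+\partial_Y\Psi)\,dt+\sqrt2\,dB$ at time $\tau$.
2. *Periodic homogenization* (see Pavliotis and Stuart, 2007). Let $V$ be smooth with bounded derivatives of order at least two, and let $I_0(\alpha)=\frac1{2\pi}\int_0^{2\pi}e^{\alpha\cos y}dy$. As $\ell\to0$, the overdamped diffusion in the potential $V(Y)+\alpha\cos(Y/\ell)$ at time $\tau$ converges to the overdamped diffusion in $V$ at time $\tau/I_0(\alpha)^2$.

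Let $\bar Y$ solve $d\bar Y=-(\bar Y+\Psi_0'(\bar Y))\,dt+\sqrt2\,dB$ from a standard Gaussian, and let $\mathcal H$ be its generator. Choose $\tau=I_0(1)^2$ and $\varphi(Y)=-\sin(Y-b+b/e)$. In the two limits, $m$ converges pointwise to
$$
m_*(a)=p\big(\vartheta(1+\kappa a)\big),\qquad p(t)=\mathbb E\varphi(\bar Y_t),\qquad\vartheta(\alpha)=\frac{I_0(1)^2}{I_0(\alpha)^2}.
$$
The derivatives $\vartheta'$ and $\vartheta''$ are bounded, because $|I_0'|,|I_0''|\le I_0$ and $I_0\ge1$. Also $\vartheta'(1)<0$. Since $|\Psi_0'|\le b$, we have $\sup_t\mathbb E\bar Y_t^2\le cb^2$. Therefore
$$|p'|=|\mathbb E\mathcal H\varphi(\bar Y_t)|\le cb,\qquad|p''|=|\mathbb E\mathcal H^2\varphi(\bar Y_t)|\le cb^2.$$

If $\Psi_0$ were equal to $-bY$ everywhere, $\bar Y_t$ would be $b(1-e^{-t})$ plus a stationary Ornstein–Uhlenbeck process, and $p'(1)$ would equal $-e^{-3/2}b$. Up to time $1$, this process agrees with $\bar Y$ unless its Ornstein–Uhlenbeck part reaches $\pm b$. The probability of that event tends to zero as $b\to\infty$. By Cauchy–Schwarz, $p'(1)\le-b/5$ when $c_0$ is large.

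Thus $m_*'(0)\ge c_3\kappa b$ and $|m_*''|\le c_4\kappa^2b^2$ for absolute constants $c_3,c_4$. Choose $\kappa$ so that
$$\rho=\kappa b=\min\Big\{\frac{\beta Cb}8,\ \frac{c_3\sqrt n}{2c_4}\Big\},$$
and apply (12) to $m_*$. The mean $\bar z$ takes finitely many values. So for small $\ell$, and then small $\Omega$, the actual generalization error is at least half of its limit. This gives
$$\mathrm{err}_{\rm gen}\ge c\min\{(\beta C)^{3/2},\sqrt n\}/n.$$

Taking the better of the two examples proves the theorem. ∎
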